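\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\SURE}{\mathrm{SURE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RS}{\hat\theta_{RS}}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{remark}{REMARK}[section]
\numberwithin{equation}{section}

\title{The Rational Shrinkage Estimator:\\ Matching Every Global-Local Prior at Every Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We construct one estimator of $n$ normal means that is, at every mean vector, nearly as accurate as the best global-local shrinkage prior for that vector. The competing priors may have any distribution of local scales and any hyperprior on that distribution. They include the horseshoe, the horseshoe+, Cauchy products of every order and the Gaussian two-groups model, and they may be chosen with knowledge of the true means. The total squared error risk of our estimator exceeds that of the best such posterior mean by at most $C\log^2 n$, with no assumption on the sparsity, size or distribution of the means. The order $\log^2 n$ is optimal, even over nearly black vectors. We also prove that no hyperprior achieves this goal: at some mean vector, every hierarchical global-local posterior mean loses a constant multiple of $n$ to another member of the class. The upper bound rests on a reduction of global-local rules to rational functions of logarithmic degree, and on a weighted Markov inequality with no logarithmic loss.
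\end{abstract}

\section{Introduction}

A statistician who wishes to shrink must first choose a prior, and the best choice depends on the signal being estimated. We study the cost of this choice in the normal means problem, with independent observations $(y_i|\theta_i)\sim\Nor(\theta_i,1)$, $i=1,\ldots,n$, and risk $R(\hat\theta,\theta)=\E_{y|\theta}\|\hat\theta-\theta\|^2$. The vector $\theta\in\R^n$ is fixed and arbitrary. A case of special interest is the nearly black class $l_0[p_n]$ of vectors with at most $p_n$ non-zero entries.

For global shrinkage the cost is known to be bounded. The priors $\Nor(0,\tau^2I)$ lead to linear rules, and for $n\geq3$ the James-Stein estimator satisfies
\begin{equation}\label{eq:js}
R(\hat\theta_{JS},\theta)\leq\inf_{0\leq a\leq1}R(ay,\theta)+2\qquad\text{for all }\theta\in\R^n .
\end{equation}
Thus one estimator matches the whole family, signal by signal.

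Sparse signals call for the much larger family of global-local priors, in which each coordinate has its own random scale. The horseshoe of \citet{cps} attains the minimax rate over $l_0[p_n]$ \citep{vkv}. \citet{bdpw} multiplied its local scale by a second half-Cauchy variable to obtain the horseshoe+, and argued that this improves on the horseshoe. \citet{vss} showed that both priors, and many others, share the same contraction rate. More recently, \citet{han} compared such priors at higher order, with the global scale calibrated by an oracle, and found that the horseshoe has the smaller worst-case risk of the two. Comparisons of this kind do not say which prior is best for a given $\theta$.

\citet{bdpw} closed their article with a proposal for avoiding the choice. They suggested products of $k$ half-Cauchy variables, with the universal prior of \citet{rissanen} on $k$. They conjectured that this would give a one-group counterpart of the Polyshrink estimator of \citet{fs}, which was designed to compete with ``Bayes experts''. Behind this informal conjecture lies a precise question. Is there an analogue of \eqref{eq:js} for the entire global-local family, and can a hyperprior deliver it? The purpose of this article is to answer both parts.

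Section~\ref{sec:class} defines the family and reviews related work on regret. Section~\ref{sec:est} constructs our estimator. Section~\ref{sec:theory} states the results, which are as follows.
\begin{enumerate}
\item At every $\theta\in\R^n$, the risk of our estimator is at most $C\log^2n$ above that of every global-local posterior mean, whether its hyperparameters are fixed or given a prior.
\item No estimator can reduce this remainder below $(1-o(1))(\log p_n)^2/(2\pi^2)$ on $l_0[p_n]$ when $p_n$ is a power of $n$. The minimax regret is therefore exactly of order $\log^2n$.
\item Every hierarchical global-local posterior mean has worst-case regret at least $cn$. This includes all mixtures over Cauchy products.
\end{enumerate}
Section~\ref{sec:disc} discusses what remains open. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, $\phi$ is the standard normal density, $n\geq3$ and $L=\lceil\log n\rceil$.

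\section{The one-group class and its oracle}\label{sec:class}

Let $H$ be any probability distribution on $[0,\infty)$ and let $\Pi$ be any probability distribution on the set of such $H$. Both may depend on $n$. We consider the hierarchy
\begin{equation}\label{eq:hier}
(\theta_i|\lambda_i)\overset{ind}{\sim}\Nor(0,\lambda_i^2),\qquad(\lambda_i|H)\overset{iid}{\sim}H,\qquad H\sim\Pi .
\end{equation}
Write $\hat\theta_\Pi$ for the posterior mean, and $\hat\theta_H$ when $\Pi$ is a point mass. Taking $H$ to be the law of $\tau$ times a product of $k$ half-Cauchy variables gives the horseshoe for $k=1$ and the horseshoe+ for $k=2$. A prior on $(\tau,k)$ is a choice of $\Pi$. The class also contains the Laplace, normal-gamma, generalized double Pareto and Dirichlet-Laplace priors, and the two-groups model
\begin{equation}\label{eq:two}
H=(1-w)\delta_{\{0\}}+w\delta_{\{\lambda\}},\qquad 0\leq w\leq1,\quad\lambda\geq0 .
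\end{equation}
We use \eqref{eq:hier} only to generate estimators. We never assume that $\theta$ was drawn from it.

With the shrinkage weight $\kappa=1/(1+\lambda^2)$, the marginal density and its score are
$$
f_H(y)=\int\sqrt\kappa\,\phi(\sqrt\kappa\,y)\,dH,\qquad s_H(y)=\frac{f_H'(y)}{f_H(y)}=-y\,\E_H(\kappa|y),
$$
and $\hat\theta_{H,i}=y_i+s_H(y_i)$. For a function $s$ put $U[s]=2s'+s^2$. By the identity of \citet{stein}, $\SURE_H(y)=n+\sum_iU[s_H](y_i)$ is unbiased for the risk of $\hat\theta_H$. Our benchmark is
$$
R_*(\theta)=\E_{y|\theta}\Big\{\inf_H\SURE_H(y)\Big\}.
$$
The infimum is taken inside the expectation. This makes the benchmark strong enough to cover hyperpriors, by a calculation familiar from the multiple shrinkage estimators of \citet{george}.

\begin{proposition}\label{prop:bench}
For every $\Pi$ and every $\theta\in\R^n$, we have $R_*(\theta)\leq R(\hat\theta_\Pi,\theta)$.
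\end{proposition}

A proof is given in Appendix~\ref{app:bench}. The closest earlier results concern competition with the Bayes rules of general priors, under a restriction on the means.
\begin{enumerate}
\item \citet{jz} obtained total regret $O(\log^5n)$ for nonparametric maximum likelihood with light-tailed means, and treated fixed as well as random $\theta$.
\item \citet{pw} proved lower bounds of order $(\log n/\log\log n)^2$ for bounded means and $\log^2n$ for subgaussian means. They also recall that without a tail condition the regret against general priors is of order $n$.
\item For i.i.d.\ means, \citet{cw} matched the first of these lower bounds and obtained the upper bound $\log^3n\,(\log\log n)^2$ in the subgaussian case. Their tools are polynomial approximation and weighted Bernstein inequalities, which we also use in a different form.
\item \citet{cthp} and \citet{ik} proved regret bounds for hierarchical priors that mix over general distributions of the means.
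\end{enumerate}
Fitting an unrestricted normal scale mixture by likelihood is one of the methods of \citet{stephens}. Fitting a shrinkage rule by SURE was studied by \citet{xkb} and, through its equivalence with score matching, by \citet{gikl}. Our problem has two features that put it outside the regret bounds listed above. The means are unbounded, as they must be if heavy-tailed priors are to be treated fairly. Also, their empirical distribution need not resemble any scale mixture, so the competing class is misspecified.

\section{The rational shrinkage estimator}\label{sec:est}

The estimator splits the data at random, fits a score function on one half and applies it to the other. The fit is done separately on dyadic ranges of $|y|$.

\subsection{Dyadic windows}

For $j\geq0$ let $M_j=2^j\sqrt L$ and $\sigma_j=L/M_j$, so that $\sum_j\sigma_j^2=4L/3$. Define
$$
h(t)=\frac{t^{L+2}}{t^{L+2}+(1-t)^{L+2}}\quad(0\leq t\leq1),
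$$
with $h=0$ to the left of $[0,1]$ and $h=1$ to the right. Put $h_j(y)=h(|y|/M_j-1)$, $\chi_0=1-h_0$ and $\chi_j=h_{j-1}-h_j$ for $j\geq1$. The $\chi_j$ are non-negative, continuously differentiable and sum to one. The window $\chi_j$ vanishes for $|y|\geq2M_j$, and also for $|y|\leq M_j/2$ if $j\geq1$. Set
$$
U_j[s]=\chi_jU[s]+2\chi_j's,\qquad G_j=\{y:\chi_j(y)>0,\ |\chi_j'(y)|\leq24\sigma_j\chi_j(y)\}.
$$
Since $\sum_j\chi_j'=0$ and the square is convex,
\begin{equation}\label{eq:glue}
U[s]=\sum_jU_j[s],\qquad U\Big[\sum_j\chi_js_j\Big]\leq\sum_jU_j[s_j].
\end{equation}

Fix $j$. To each observation $y_i\in G_j$ attach the triple
\begin{equation}\label{eq:triple}
x_i=\sigma_jy_i\in[-2L,2L],\qquad w_i=\chi_j(y_i)\in(0,1],\qquad c_i=\frac{\chi_j'(y_i)}{\sigma_j\chi_j(y_i)}\in[-24,24].
\end{equation}
If $s(y)=\sigma_jr(\sigma_jy)$, then $U_j[s](y_i)=\sigma_j^2\ell_i(r)$, where
$$
\ell_i(r)=w_i\{2r'(x_i)+r(x_i)^2+2c_ir(x_i)\}.
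$$
In these units the fitting problem is the same in every window.

\subsection{The fit within a window}\label{sec:fit}

Let $A\geq24$ be the absolute constant supplied by Proposition~\ref{prop:rat} below, and let $K=4A+1$. We use two classes of functions.
\begin{enumerate}
\item $\cR$ consists of the ratios $P/Q$ of real polynomials of degree at most $AL$ such that $Q(0)=1$ and, on $[-5L,5L]$,
$$
|P^{(l)}|+|Q^{(l)}|\leq AQ,\qquad l=0,\ldots,4 .
$$
On this interval it follows that $Q>0$, that $|P/Q|\leq A$, and that the first four derivatives of $P/Q$ are bounded by $C$.
\item $\cB$ consists of the functions $b:\R\to[0,1]$ such that $|b'|,|b''|,|b'''|\leq1$ and $b'''$ is $1$-Lipschitz.
\end{enumerate}
Given a training set $T$ of triples, write $\ell_T=\sum_{i\in T}\ell_i$ and $\|r\|_T^2=\sum_{i\in T}w_ir(x_i)^2$. Compute
\begin{align}
r_1&\in\arg\min_{r\in\cR}\ell_T(r),\qquad
r_2\in\arg\min_{r\in\cR}\Big\{\ell_T\Big(\frac{r_1+r}2\Big)+\frac18\|r-r_1\|_T^2\Big\},\label{eq:mid}\\
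b_\pm&\in\arg\min_{b\in\cB}\sum_{i\in T}w_i\{\pm b'(x_i)+Kb(x_i)\},\label{eq:corr}
\end{align}
and return
$$
r_T=\tfrac12(r_1+r_2)+b_+-b_- .
$$
Both classes are compact under locally uniform convergence of a function and its derivative, so the minimizers exist and can be chosen measurably. Step \eqref{eq:mid} is a penalized midpoint version of the star algorithm of \citet{audibert}; see also \citet{lrs} and \citet{krv}. The role of the corrections $b_\pm$ is explained in Section~\ref{sec:oracle}.

\subsection{The estimator}

For $T\subset\{1,\ldots,n\}$, let $r_{T,j}$ be the fit in window $j$ from the observations with $i\in T$ and $y_i\in G_j$. Put
$$
s_T(y)=\sum_{j\geq0}\chi_j(y)\,\sigma_j\,r_{T,j}(\sigma_jy).
$$
Estimate $\theta_i$ by $y_i+s_T(y_i)$ if $i\notin T$, and by $y_i+s_{T^c}(y_i)$ if $i\in T$. The \emph{rational shrinkage estimator} $\RS$ is the average of this vector over a uniformly distributed subset $T$. It depends only on the data. The risk bound below also holds for a single random draw of $T$.

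\section{Theoretical properties of the rational shrinkage estimator}\label{sec:theory}

We state three theorems. All proofs are in the Appendix.

\subsection{An oracle inequality over all global-local priors}\label{sec:oracle}

Our main result is the global-local analogue of \eqref{eq:js}.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $n\geq3$ and all $\theta\in\R^n$,
$$
R(\RS,\theta)\leq R_*(\theta)+C\log^2n\leq\inf_\Pi R(\hat\theta_\Pi,\theta)+C\log^2n .
$$
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remark}
The leading constant is one. Hence any upper bound on the risk of a posterior mean from \eqref{eq:hier}, on any set of signals, holds for $\RS$ up to $C\log^2n$. This includes the bounds and higher order expansions over $l_0[p_n]$ in which $\tau$ is tuned to $p_n$, although $\RS$ does not use $p_n$. The remainder is negligible compared with the minimax risk $2p_n\log(n/p_n)(1+o(1))$ of \citet{djhs} whenever $\log n\ll p_n\ll n$.
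\end{remark}

The theorem follows from two propositions. A score $s_H$ can have arbitrarily sharp transitions at arbitrary places, so it cannot in general be approximated by a member of $\cR$. The first proposition says that within each window it can be \emph{dominated} by one.

\begin{proposition}\label{prop:rat}
If the absolute constant $A$ is large enough, then for every $H$ and $j\geq0$ there is $e\in\cR$ such that $s(y)=\sigma_je(\sigma_jy)$ satisfies
$$
U_j[s](y)\leq U_j[s_H](y)+C\sigma_j^2/n\qquad\text{for all }|y|\leq2M_j .
$$
\end{proposition}

The second says that the fit of Section~\ref{sec:fit} competes with $\cR$ on every data set. Its only source of randomness is the split.

\begin{proposition}\label{prop:fit}
Take any collection of at most $n$ triples in the ranges \eqref{eq:triple}, and let $T$ be a uniformly distributed subset of them. Then
$$
\E_T\sum_{i\notin T}\ell_i(r_T)\leq\frac12\min_{e\in\cR}\sum_i\ell_i(e)+CL .
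$$
\end{proposition}

The proofs are in Appendices~\ref{app:rat} and~\ref{app:fit}. The difficulty in Proposition~\ref{prop:fit} is that the noise in the loss involves $r'$, while its curvature controls only $r$. A Markov inequality relates the two if the points are spread regularly, but not if they are clustered. Clustered points, however, allow a gain in SURE that $b_\pm$ collects. We show that this gain always pays for the failure of the inequality.

\subsection{Optimality of the remainder}

The order $\log^2n$ cannot be improved, even against fixed $H$ and even for nearly black signals.

\begin{theorem}\label{th:lower}
Fix $\beta\in(0,1]$ and let $p_n=\lfloor n^\beta\rfloor$. Then, as $n\to\infty$,
$$
\inf_{\hat\theta}\sup_{\theta\in l_0[p_n]}\Big\{R(\hat\theta,\theta)-\inf_HR(\hat\theta_H,\theta)\Big\}\geq\frac{(\log p_n)^2}{2\pi^2}(1-o(1)),
$$
where the first infimum is over all estimators.
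\end{theorem}

The proof is given in Appendix~\ref{app:lower}. It identifies regret with the rate at which information about $H$ is lost as the noise level grows, and bounds that information through a Cauchy determinant. Theorems~\ref{th:main} and~\ref{th:lower} together give
$$
\inf_{\hat\theta}\sup_{\theta\in\R^n}\Big\{R(\hat\theta,\theta)-\inf_\Pi R(\hat\theta_\Pi,\theta)\Big\}\asymp\log^2n .
$$

\subsection{No hyperprior attains the oracle}

One might hope that a sufficiently rich $\Pi$ could replace $\RS$ in Theorem~\ref{th:main}. It cannot.

\begin{theorem}\label{th:no}
There is an absolute constant $c>0$ with the following property. For every $n$ and every $\Pi$, there exist $\theta\in\R^n$ and a two-groups distribution $H$ of the form \eqref{eq:two} such that
$$
R(\hat\theta_\Pi,\theta)\geq R(\hat\theta_H,\theta)+cn .
$$
\end{theorem}

The proof is given in Appendix~\ref{app:no}. Consequently, for every $\Pi$, the estimator $\RS$ is nowhere worse than $\hat\theta_\Pi$ by more than $C\log^2n$, and somewhere better by $cn-C\log^2n$.

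\begin{remark}
If the proposal of \citet{bdpw} is read as a way of competing with all global-local rules at every signal, Theorem~\ref{th:no} shows that it fails for any prior on $(\tau,k)$. The theorem does not exclude weaker forms of adaptation, such as attaining the minimax rate over $l_0[p_n]$. The unfavorable $\theta$ that it produces need not be sparse.
\end{remark}

\section{Discussion}\label{sec:disc}

Under squared error loss, the price of not knowing which global-local prior suits the signal is of order $\log^2n$. No further layer of local scales, and no hyperprior on them, can improve on $\RS$ by more than this amount at any $\theta$. The price cannot be attained from inside the hierarchy \eqref{eq:hier}, which weighs its components by likelihood rather than by estimated risk.

Several questions remain. Our constants are large, and we do not know the exact constant in the minimax regret. The problems in \eqref{eq:mid} have $O(\log n)$ parameters but are not convex, and we make no claim about efficient computation. When $p_n=O(\log n)$ the remainder is at least of the order of the minimax risk, so a bound that adapts to $p_n$ would be useful. Finally, the results concern point estimation. Corresponding statements for multiple testing and for credible sets are not addressed here.

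\appendix
\section{Proofs of theorems}

\subsection{Proof of Proposition \ref{prop:bench}}\label{app:bench}

Let $m(y)=\int\prod_if_H(y_i)\,\Pi(dH)$, so that $\hat\theta_\Pi=y+\nabla\log m$. Since $|f_H'/f_H|\leq|y|$ and $|f_H''/f_H|\leq1+y^2$, we may differentiate under the integral and apply Stein's identity. Writing $\E^y$ for expectation over the posterior of $H$, the unbiased risk estimate of $\hat\theta_\Pi$ is
$$
n+\sum_i\Big\{2\frac{\partial_i^2m}m-\Big(\frac{\partial_im}m\Big)^2\Big\}
=n+\sum_i\Big\{2\E^y\frac{f_H''}{f_H}(y_i)-\big(\E^ys_H(y_i)\big)^2\Big\}.
$$
By Jensen's inequality and $U[s_H]=2f_H''/f_H-s_H^2$, this is at least $\E^y\SURE_H(y)\geq\inf_H\SURE_H(y)$. The infimum is upper semicontinuous in $y$, and is bounded below by \eqref{eq:Ulow} below. Taking expectations completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:rat}}\label{app:rat}

We drop the index $j$. The posterior law of $\kappa$ is proportional to $\sqrt\kappa e^{-\kappa y^2/2}dH$. Hence, for bounded $g$,
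\begin{equation}\label{eq:cov}
\frac d{dy}\{-y\,\E(g(\kappa)|y)\}=-\E(g|y)+y^2\Cov(\kappa,g|y).
\end{equation}
In particular, with $\bar\kappa=\E(\kappa|y)=|s_H(y)|/|y|$,
\begin{equation}\label{eq:Ulow}
U[s_H](y)\geq\bar\kappa^2y^2-2\bar\kappa\geq-\min(2,y^{-2}).
\end{equation}

\emph{Step 1: points outside $G$.} We have $h'=(L+2)h(1-h)/\{t(1-t)\}$ and $L+2\leq2L$. For $t\geq1/4$ this gives $h'\leq12Lh$. For $0<t<1/4$ we have $h\leq\{t/(1-t)\}^{L+2}$ and $3^{-L}\leq1/n$, so $h\leq1/n$ and $h'^2/h\leq16L^2/n$. Also $1-h(t)=h(1-t)$. It follows that at a point $y\notin G$, either $\chi=\chi'=0$, or $|y|\geq M/2$ and
\begin{equation}\label{eq:bad}
\chi\leq1/n,\qquad\chi'^2/\chi\leq64\sigma^2/n,\qquad|\chi'|\leq8\sigma/n .
\end{equation}
In the second case the first inequality of \eqref{eq:Ulow} gives
$$
U_j[s_H]\geq\chi s_H^2-2\big(\chi/|y|+|\chi'|\big)|s_H|\geq-\big(\chi/|y|+|\chi'|\big)^2/\chi\geq-C\sigma^2/n .
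$$
Moreover, \eqref{eq:bad} shows that
\begin{equation}\label{eq:bad2}
|U_j[\sigma r(\sigma\,\cdot)](y)|\leq C\sigma^2/n\quad\text{for }y\notin G,\quad\text{whenever }|r|+|r'|\leq C\text{ on }[-2L,2L].
\end{equation}
So the claim holds outside $G$ for every $e\in\cR$.

\emph{Step 2: truncation of $\kappa$.} Let $k=400L/M^2$ and $g(\kappa)=\kappa1\{\kappa\leq k\}$. Define
$$
s^\sharp(y)=-y\,\E\{g(\kappa)\,|\,y,\ \kappa\leq3k\},
$$
with $s^\sharp=0$ if $H(\kappa\leq3k)=0$. We show that $U_j[s^\sharp]\leq U_j[s_H]$ on $G$. If $j=0$, then $k>1$ and $s^\sharp=s_H$. Let $j\geq1$ and $y\in G$, and put $\gamma=1+y\chi'(y)/\chi(y)$. Then $|\gamma|\leq1+48L$ and $y^2\geq M^2/4$, so $2|\gamma|\leq ky^2$.

For a law $\nu$ of $\kappa$ let
$$
V(\nu)=y^2\{2\E_\nu\kappa^2-(\E_\nu\kappa)^2\}-2\gamma\E_\nu\kappa .
$$
By \eqref{eq:cov}, $U_j[s_H]/\chi$ is the value of $V$ at the posterior law. Let $\nu_0$ and $\nu_1$ be that law conditioned on $\kappa\leq3k$ and on $\kappa>3k$. Since $V$ is concave, it suffices to show that $V^\sharp=U_j[s^\sharp]/\chi$ is at most $V(\nu_0)$ and at most $V(\nu_1)$, whenever these are defined. First,
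$$
V(\nu_1)\geq\E_{\nu_1}(y^2\kappa^2-ky^2\kappa)\geq6k^2y^2 .
$$
This settles the case $H(\kappa\leq3k)=0$. Otherwise \eqref{eq:cov}, with moments under $\nu_0$, gives
$$
V^\sharp=y^2\{(\E g)^2+2\Cov(\kappa,g)\}-2\gamma\E g\leq4k^2y^2,
$$
because $\Cov(\kappa,g)\leq\E(\kappa g)\leq k^2$. Finally, $q=\kappa-g$ satisfies $\kappa q=q^2\geq kq\geq0$, and so
$$
V(\nu_0)-V^\sharp=y^2\{2\E(\kappa q)-(\E q)^2\}-2\gamma\E q\geq y^2\E q^2-ky^2\E q\geq0 .
$$

\emph{Step 3: rational approximation.} If $s^\sharp=0$, take $e=0$. Otherwise substitute $a=\kappa/\sigma^2$ and note that $k/\sigma^2=400/L$. Then $s^\sharp(y)=\sigma(N/D)(\sigma y)$, where
$$
D(x)=\int e^{-ax^2/2}\rho(da),\qquad N(x)=-\int_{a\leq400/L}ax\,e^{-ax^2/2}\rho(da),
$$
and $\rho$ is a probability measure on $[0,1200/L]$. On $[-5L,5L]$ both $a$ and $a|x|$ are bounded by $C$. Hence $D\geq e^{-CL}$ and $|N^{(l)}|+|D^{(l)}|\leq CD$ there, for $l\leq4$. The functions $N$ and $D$ are entire and are bounded by $e^{CL}$ on the disc $|z|\leq20L$. By Cauchy's estimates, their Taylor polynomials $P$ and $Q$ of degree $C'L$ satisfy
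$$
|P^{(l)}-N^{(l)}|+|Q^{(l)}-D^{(l)}|\leq D/(2n)\quad\text{on }[-5L,5L],\quad l\leq4,
$$
for a large enough absolute integer $C'$. Thus $e=P/Q$ lies in $\cR$ for an absolute $A$, and $e$ and $e'$ are within $C/n$ of $N/D$ and $(N/D)'$. Replacing $s^\sharp$ by $\sigma e(\sigma\,\cdot)$ changes $U_j$ by at most $C\sigma^2/n$ on $G$. \qed

\subsection{Proof of Proposition \ref{prop:fit}}\label{app:fit}

We may assume that there is at least one triple. Let $I=[-2L,2L]$ and $\mu=\sum_iw_i\delta_{\{x_i\}}$, and define
$$
W(x)=\int e^{-(K+1)|x-t|}\mu(dt),\qquad
\Gamma_\pm=\max_{b\in\cB}\int(\mp b'-Kb)\,d\mu\geq0,\qquad\Gamma=\Gamma_++\Gamma_- .
$$
Then $0<W\leq n$ and $\log W$ is $(K+1)$-Lipschitz. The number $\Gamma$ measures the gain available to the corrections. For a twice differentiable $v$ put
$$
\|v\|_*=L^{-1/4}\big\|\sqrt W\,(|v|+|v'|+|v''|)\big\|_{L^{4/3}(I)} .
$$
None of these quantities depends on $T$. Let $\varepsilon_i=-1$ for $i\in T$ and $\varepsilon_i=1$ otherwise. These are independent random signs. We need three lemmas.

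\begin{lemma}\label{lem:signs}
There is a random variable $\Xi\geq0$ with $\E\,\Xi^2\leq CL$ such that, for all continuously differentiable $v$,
$$
\Big|\sum_i\varepsilon_iw_iv(x_i)\Big|+\Big|\sum_i\varepsilon_iw_ic_iv(x_i)\Big|
\leq\Xi\,L^{-1/4}\big\|\sqrt W(|v|+|v'|)\big\|_{L^{4/3}(I)} .
$$
\end{lemma}

\begin{proof}
We treat the first sum. The second is handled in the same way, since $|c_i|\leq24$. Split $I$ into $4L$ unit intervals $J$. Order the points in $J$ from left to right, and write the largest absolute partial sum of the $\varepsilon_iw_i$ as $\xi_J\sqrt{\mu(J)}$, with $\xi_J=0$ if $J$ has no points. Since $w_i^2\leq w_i$, Doob's inequality gives $\E\xi_J^4\leq C$. Summation by parts and the bound $\mu(J)\leq e^{K+1}\inf_JW$ give
$$
\Big|\sum_{x_i\in J}\varepsilon_iw_iv(x_i)\Big|\leq\xi_J\sqrt{\mu(J)}\Big(\sup_J|v|+\int_J|v'|\Big)\leq C\xi_J\int_J\sqrt W(|v|+|v'|).
$$
Sum over $J$ and apply H\"older's inequality. The resulting factor is $CL^{1/4}(\sum_J\xi_J^4)^{1/4}$, whose second moment is at most $CL$.
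\end{proof}

The next lemma compares the discrete measure $\mu$ with the regular weight $W$, at a cost of $\Gamma$.

\begin{lemma}\label{lem:compare}
Every $F\in\cB$ satisfies
$$
\int_\R FW\,dx\leq2\int F\,d\mu+\Gamma\qquad\text{and}\qquad\|F\|_*^2\leq C\Big(\int F\,d\mu+\Gamma\Big).
$$
\end{lemma}

\begin{proof}
The functions $F_\pm(x)=\int_0^\infty e^{-(K+1)t}F(x\mp t)\,dt$ belong to $\cB$ and satisfy $\mp F_\pm'-KF_\pm=F_\pm-F$. Hence $\int F_\pm\,d\mu\leq\int F\,d\mu+\Gamma_\pm$. Since $\int(F_++F_-)\,d\mu=\int FW\,dx$, the first claim follows.

Let $\tilde W$ be the convolution of $W$ with a fixed smooth probability density supported in $[-1,1]$. Then $\tilde W\asymp W$ and $|\tilde W'|+|\tilde W''|\leq CW$, and $W$ decays exponentially. Integration by parts gives
$$
\int(F^2+F'^2+F''^2)\tilde W=\int F\{F\tilde W-(F'\tilde W)'+(F''\tilde W)''\}\leq C\int FW .
$$
The second claim follows because $\|\cdot\|_{L^{4/3}(I)}\leq(4L)^{1/4}\|\cdot\|_{L^2(I)}$.
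\end{proof}

The third lemma is the Markov inequality. For the weight $e^{-|x|}$, the Markov constant with the same norm on both sides grows like the logarithm of the degree \citep{nt}. Passing from $L^2$ to $L^{4/3}$ avoids this loss. We write $\cM$ for the Hardy-Littlewood maximal operator, $\mathsf H$ for the Hilbert transform and $p_t$ for the Poisson kernel. We use the following classical facts \citep{emstein}: $\cM$ and $\mathsf H$ are bounded on $L^q(\R)$ for $1<q<\infty$; $|p_t*v|\leq\cM v$; and the conjugate Poisson integral of $v\in L^q$ equals $p_t*\mathsf Hv$.

\begin{lemma}\label{lem:markov}
If $r_1,r_2,e\in\cR$ and $\Delta=(r_1+r_2)/2-e$, then
$$
\|\Delta\|_*^2\leq C\Big(\int\Delta^2d\mu+\Gamma+1\Big).
$$
\end{lemma}

\begin{proof}
Write $\Delta=P/Q$, where $Q$ is the product of the three denominators. We may assume $P\neq0$. Then $\deg P\leq3AL$, and $|P|+|Q'|+|Q''|\leq CQ$ on $[-5L,5L]$. Therefore
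\begin{equation}\label{eq:DP}
|\Delta|+|\Delta'|+|\Delta''|\leq C(|P|+|P'|+|P''|)/Q\quad\text{on }I .
\end{equation}
Let $\tilde x$ be the point of $[-4L,4L]$ nearest to $x$. For a constant $C_0$ define
$$
u(x)=\tfrac12\log W(\tilde x)-\log Q(\tilde x)-C_0L\log_+\frac{|x|}{2L},\qquad g=|P|e^u .
$$
Then $e^u=\sqrt W/Q$ on $I$, and $g\leq|\Delta|\sqrt W$ on $[-4L,4L]$. On the latter interval $|P|$, $1/Q$ and $W$ are all at most $e^{CL}$. Chebyshev's bound on the growth of a polynomial outside an interval then gives
$$
g(x)\leq e^{CL}\{|x|/(2L)\}^{(3A-C_0)L}\quad\text{for }|x|>4L .
$$
Fix $C_0$ so large that $\int_{|x|>4L}g^2\leq1$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-4L,4L]$, supported in $(-5L,5L)$, and with four derivatives bounded by $C$. Then $\zeta\Delta^2/C\in\cB$, and Lemma~\ref{lem:compare} yields
\begin{equation}\label{eq:g}
\int_\R g^2\leq C\Big(\int\Delta^2d\mu+\Gamma+1\Big).
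\end{equation}
Also $|u'(x)|\leq C\min(1,L/|x|)$, so $\|u'\|_8\leq CL^{1/8}$. Hence $\Lambda=1+\cM(\mathsf Hu')$ satisfies
\begin{equation}\label{eq:Lam}
\|\Lambda\|_{L^8(I)}\leq CL^{1/8}.
\end{equation}

For $z=x'+it$ with $t\neq0$ write $\cP v(z)=(p_{|t|}*v)(x')$. We have $\log|P(z)|\leq\cP(\log|P|)(z)$, since this holds for each linear factor of $P$. By Jensen's inequality,
\begin{equation}\label{eq:poisson}
|P(z)|\leq e^{-\cP u(z)}\,\cP g(z).
\end{equation}
The Cauchy-Riemann equations and an integration by parts give $\partial_t(p_t*u)=-p_t*\mathsf Hu'$ for $t>0$. As $u$ is $C$-Lipschitz,
$$
|\cP u(x'+it)-u(x)|\leq C|x'-x|+|t|\Lambda(x).
$$
Fix $x$ with $\Lambda(x)<\infty$, and consider the disc with center $x$ and radius $\varrho=1/\Lambda(x)\leq1$. On this disc \eqref{eq:poisson} gives $|P(z)|e^{u(x)}\leq C\cP g(z)$. The area average over the disc of $p_{|t|}(x'-\cdot)$ is at most $C/\varrho$ everywhere, and at most $C\varrho/|x-\cdot|^2$ at distance more than $2\varrho$ from $x$. It is thus at most $Cp_\varrho(x-\cdot)$, so the area average of $\cP g$ is at most $C\cM g(x)$. Cauchy's estimate in terms of the area average now gives
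$$
|P^{(l)}(x)|\,e^{u(x)}\leq C\Lambda(x)^2\,\cM g(x),\qquad l=0,1,2 .
$$
By \eqref{eq:DP}, H\"older's inequality and \eqref{eq:Lam},
$$
\|\Delta\|_*\leq CL^{-1/4}\|\Lambda\|_{L^8(I)}^2\|\cM g\|_2\leq C\|g\|_2 .
$$
Together with \eqref{eq:g}, this proves the lemma.
\end{proof}

We now prove the proposition. Fix $e\in\cR$, and put $\bar r=(r_1+r_2)/2$ and $\Delta=\bar r-e$. Since $|\bar r|\leq A$, $|c_i|\leq A$ and $|b_+-b_-|\leq\min(1,b_++b_-)$, we have
\begin{equation}\label{eq:split}
\ell_i(r_T)\leq\ell_i(\bar r)+\sum_\pm w_i(\pm2b_\pm'+Kb_\pm)(x_i).
\end{equation}

\emph{The rational part.} The loss is quadratic, so
$$
\ell_T\Big(\frac{r_1+e}2\Big)=\frac{\ell_T(r_1)+\ell_T(e)}2-\frac14\|r_1-e\|_T^2 .
$$
The two minimizations in \eqref{eq:mid} therefore give
$$
\ell_T(\bar r)\leq\ell_T(e)-\tfrac18\|r_1-e\|_T^2-\tfrac18\|r_2-r_1\|_T^2\leq\ell_T(e)-\tfrac1{10}\|\Delta\|_T^2,
$$
where the last step uses $\Delta=(r_1-e)+(r_2-r_1)/2$. Since $1\{i\in T\}=(1-\varepsilon_i)/2$,
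$$
\sum_{i\notin T}\{\ell_i(\bar r)-\ell_i(e)\}\leq\sum_i\varepsilon_iw_i\{v(x_i)+2c_i\Delta(x_i)\}-\frac1{20}\int\Delta^2d\mu,
$$
where $v=2\Delta'+\Delta(\bar r+e+\Delta/20)$. We have $|v|+|v'|\leq C(|\Delta|+|\Delta'|+|\Delta''|)$. By Lemmas~\ref{lem:signs} and~\ref{lem:markov}, the sum on the right is at most
$$
C\,\Xi\Big(\int\Delta^2d\mu+\Gamma+1\Big)^{1/2}\leq C\,\Xi^2+\frac1{20}\Big(\int\Delta^2d\mu+\Gamma+1\Big).
$$
Taking expectations,
\begin{equation}\label{eq:part1}
\E_T\sum_{i\notin T}\ell_i(\bar r)\leq\frac12\sum_i\ell_i(e)+CL+\frac\Gamma{20}.
\end{equation}

\emph{The corrections.} For either sign, with $b=b_\pm$,
\begin{align*}
\sum_{i\notin T}w_i(\pm2b'+Kb)(x_i)
={}&\Big[\sum_i\varepsilon_iw_i\big(\pm2b'+\tfrac32Kb\big)(x_i)-\frac K2\int b\,d\mu\Big]\\
&+2\sum_{i\in T}w_i(\pm b'+Kb)(x_i).
\end{align*}
By Lemmas~\ref{lem:signs} and~\ref{lem:compare}, the bracket is at most
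$$
C\,\Xi\Big(\int b\,d\mu+\Gamma\Big)^{1/2}-\frac K2\int b\,d\mu\leq C\,\Xi^2+\frac\Gamma4 .
$$
By \eqref{eq:corr}, the last term does not decrease when $b_\pm$ is replaced by the maximizer that defines $\Gamma_\pm$. That maximizer does not depend on $T$, so the last term has expectation at most $-\Gamma_\pm$. The two corrections in \eqref{eq:split} thus contribute at most $CL+\Gamma/2-\Gamma$ in expectation. Adding \eqref{eq:part1} leaves a negative multiple of $\Gamma$, which we discard. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

The function $s_T$ is bounded and has a bounded derivative. Given $T$, it is independent of $y_i$ for each $i\notin T$. Jensen's inequality, Stein's identity and the symmetry between $T$ and $T^c$ give
\begin{equation}\label{eq:cv}
R(\RS,\theta)\leq n+2\,\E_{y|\theta}\,\E_T\sum_{i\notin T}U[s_T](y_i).
\end{equation}
Fix $y$ and $H$, and let $e_j\in\cR$ be given by Proposition~\ref{prop:rat}. In window $j$, apply Proposition~\ref{prop:fit} to the points in $G_j$ and \eqref{eq:bad2} to the others. Then
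\begin{align*}
2\,\E_T\sum_{i\notin T}U_j[\sigma_jr_{T,j}(\sigma_j\,\cdot)](y_i)
&\leq\sum_iU_j[\sigma_je_j(\sigma_j\,\cdot)](y_i)+CL\sigma_j^2\\
&\leq\sum_iU_j[s_H](y_i)+CL\sigma_j^2 ,
\end{align*}
where all terms are zero outside the support of $\chi_j$. Sum over $j$, using \eqref{eq:glue} and $\sum_j\sigma_j^2=4L/3$. We obtain
$$
n+2\,\E_T\sum_{i\notin T}U[s_T](y_i)\leq\SURE_H(y)+CL^2 .
$$
The left side does not involve $H$, so we may take the infimum over $H$ for each $y$. Substitution in \eqref{eq:cv} gives the first inequality of the theorem. The second is Proposition~\ref{prop:bench}. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

Write $p=p_n$, and set
$$
\alpha=\frac p{2n},\qquad d=L^2,\qquad\eta=\frac{\pi^2}{2\log p},\qquad\kappa_j=\frac1{1+\lambda_j^2}=L^{-2}e^{-2j\eta}\quad(1\leq j\leq d).
$$
Let $\xi$ be uniform on $[0,1]^d$. Let $H_\xi$ put mass $\alpha\xi_j/d$ at $\lambda_j$ and the remaining mass, which is at least $1/2$, at zero. Draw $\theta$ from \eqref{eq:hier} with $H=H_\xi$. For $t\geq1$ let $y^{(t)}=\theta/t+z$, with $z$ standard normal, and let $\mathcal I(t)$ be the mutual information between $\xi$ and $y^{(t)}$. Define the Bayes regret
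$$
\mathcal E(t)=\E\big\|\theta/t-\E(\theta/t\,|\,y^{(t)})\big\|^2-\E\big\|\theta/t-\E(\theta/t\,|\,y^{(t)},\xi)\big\|^2 .
$$
\citet{gsv} proved that, if $\E\|\theta\|^2<\infty$, the derivative of $I(\theta;\sqrt\gamma\,\theta+z)$ with respect to $\gamma$ is half the minimum mean squared error for $\theta$. Apply this to both terms of $\mathcal I(t)=I(\theta;y^{(t)})-I(\theta;y^{(t)}|\xi)$. With $t_1=2Le^{d\eta}$ we get
\begin{equation}\label{eq:immse}
\mathcal I(1)-\mathcal I(t_1)=\int_1^{t_1}\mathcal E(t)\,\frac{dt}t .
\end{equation}

\emph{Step 1: the information at $t=1$.} Let $\phi_j$ be the $\Nor(0,1/\kappa_j)$ density, and define the matrix $\Omega$ by
$$
\Omega_{jl}=\int_{|y|>L}|y|\phi_j\phi_l\,dy=\frac1{2\pi}\,\frac{2\sqrt{\kappa_j\kappa_l}}{\kappa_j+\kappa_l}\,e^{-(\kappa_j+\kappa_l)L^2/2}.
$$
We have $\kappa_jL^2\leq1$ and $\sum_{l\geq1}\log\tanh(l\eta)\geq\eta^{-1}\int_0^\infty\log\tanh x\,dx=-\pi^2/(8\eta)$. Cauchy's determinant formula gives
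$$
\det\Omega\geq(2\pi e)^{-d}\prod_{j<l}\tanh^2\{(l-j)\eta\}\geq(2\pi e)^{-d}\exp\{-d\pi^2/(4\eta)\}.
$$
Let $S_j=n^{-1}\sum_i|y_i|\phi_j(y_i)1\{|y_i|>L\}$, with $y=y^{(1)}$. For large $n$ we have $|y|f_{H_\xi}(y)\leq\alpha$ on $|y|>L$, and so $\Cov(S|\xi)\preceq(\alpha/n)\Omega$. Also $\E(S|\xi)=(\alpha/d)\Omega\xi+a$, where the vector $a$ is the contribution of the atom at zero. By the Cauchy-Schwarz inequality, for large $n$,
$$
aa^\top\preceq\Big(\int_{|y|>L}|y|\phi^2\,dy\Big)\Omega\preceq(\alpha/n)\Omega .
$$
Thus $\hat\xi=(d/\alpha)\Omega^{-1}S$ satisfies $\E(\hat\xi-\xi)(\hat\xi-\xi)^\top\preceq(4d^2/p)\Omega^{-1}$. The differential entropy of $\xi$ is zero, and the normal law maximizes entropy for given second moments. Hence
$$
\mathcal I(1)\geq-\frac12\log\det\Big(\frac{8\pi ed^2}p\Omega^{-1}\Big)
\geq\frac d2\Big(\log p-\frac{\pi^2}{4\eta}-C\log L\Big)=\frac{d\log p}4(1-o(1)).
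$$

\emph{Step 2: the information at $t=t_1$.} Let $m_k(\xi)=\int(\lambda/t_1)^{2k}dH_\xi\in[0,4^{-k}]$. Given $\xi$, the coordinates of $y^{(t_1)}$ are i.i.d.\ with density
$$
\phi\sum_{k\geq0}m_k(\xi)\frac{\mathrm{He}_{2k}}{2^kk!}\geq\frac\phi2 ,
$$
where $\mathrm{He}_{2k}$ are the Hermite polynomials. The functions $\mathrm{He}_{2k}/(2^kk!)$ are orthogonal in $L^2(\phi)$ and have norm at most one. Bounding Kullback-Leibler divergence by chi-squared divergence, the divergence between the laws of $y^{(t_1)}$ under $\xi$ and $\xi'$ is at most $2n\sum_k\{m_k(\xi)-m_k(\xi')\}^2$. Partition $[0,1]^d$ according to the values of $\lfloor nm_k(\xi)\rfloor$, $1\leq k\leq L$. There are at most $n^L$ cells, and within a cell the divergence is at most $2n(L/n^2+16^{-L})\leq C$. Therefore $\mathcal I(t_1)\leq L\log n+C=o(d\log p)$.

\emph{Step 3: conclusion.} Since $\log t_1=d\eta(1+o(1))$, Equation \eqref{eq:immse} shows that some $t$ has
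$$
\mathcal E(t)\geq\frac{\log p}{4\eta}(1-o(1))=\frac{(\log p)^2}{2\pi^2}(1-o(1)).
$$
Given $\xi$, the posterior mean of $\theta/t$ is $\hat\theta_H$ for a rescaling $H$ of $H_\xi$. So, for any estimator, the prior expectation of $R(\hat\theta,\theta/t)-\inf_HR(\hat\theta_H,\theta/t)$ is at least $\mathcal E(t)$.

It remains to restrict to $l_0[p]$. Projecting each $\hat\theta_i$ onto $[y_i-L,y_i+L]$ can increase its error only when $|z_i|>L$. This raises the risk by $o(1)$, uniformly in the mean vector, and the projected estimator has risk at most $2n(L^2+1)$ everywhere. Given $\xi$, the number of non-zero means is binomial with expectation at most $p/2$, so $\P(\theta\notin l_0[p])\leq e^{-p/6}$. This event therefore contributes at most $o(1)$ to the prior expectation, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:no}}\label{app:no}

Let $B$ be a large absolute constant, to be fixed at the end. In this proof $C$ does not depend on $B$. Suppose, for a contradiction, that
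\begin{equation}\label{eq:hyp}
R(\hat\theta_\Pi,\theta)\leq R(\hat\theta_H,\theta)+n/B^2\quad\text{for all $\theta$ and all $H$ of the form \eqref{eq:two}.}
\end{equation}
Let $m$ be the marginal density from Appendix~\ref{app:bench}. It is even and decreasing in each $|y_i|$, and $e^{-\|y\|^2/2}\leq m(y)/m(0)\leq1$. For a law $F$ with finite variance, define
$$
\Psi(F)=n^{-1}\E\log m(y),\qquad y_i\overset{iid}\sim F .
$$
We follow $\Psi$ along two paths that start at $\Nor(0,1)$.

Let $\bar H$ be the posterior mean of $H$ given $y_2,\ldots,y_n$. As a function of $y_1$, the density $m$ is proportional to $f_{\bar H}$. So the first coordinate of $\hat\theta_\Pi$ is $\psi(y_1)$, where $\psi(x)=x+s_{\bar H}(x)$. When the $\theta_i$ are i.i.d., $\bar H$ is independent of $(\theta_1,y_1)$. By symmetry, the average of \eqref{eq:hyp} over such $\theta$ then says that the mean squared error of $\psi(y_1)$ exceeds that of any two-groups rule by at most $B^{-2}$.

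\emph{The normal path.} Let $\theta_i\sim\Nor(0,v-1)$. The Bayes rule is $y_1-y_1/v$ and is of the form \eqref{eq:two}. Hence $\E\{s_{\bar H}(y_1)+y_1/v\}^2\leq B^{-2}$, and
$$
\frac d{dv}\Psi(\Nor(0,v))=\frac1{2v}\E\{y_1s_{\bar H}(y_1)\}\geq-\frac1{2v}-\frac1{2B\sqrt v}.
$$
Integrating up to $v=(16B)^2$ gives
\begin{equation}\label{eq:path1}
\Psi(\Nor(0,256B^2))-\Psi(\Nor(0,1))\geq-\log B-C .
\end{equation}

\emph{The two-point path.} Let $\theta_i=B$ with probability $\epsilon\leq3/4$ and $\theta_i=0$ otherwise, so that $y_i\sim F_\epsilon=(1-\epsilon)\Nor(0,1)+\epsilon\Nor(B,1)$. Consider \eqref{eq:two} with $\lambda=B$ and $w=e^{-B^2/8}$. The posterior odds of the non-zero group are at most $e^{-cB^2}$ for $|y|\leq B/4$ and at least $e^{cB^2}$ for $|y|\geq3B/4$. The linear rule $B^2y/(1+B^2)$ has risk below one at $\theta_1=B$. So this two-groups rule has mean squared error at most $\epsilon+CB^{-2}$. On the other hand, by \eqref{eq:Ulow} the risk of $\psi$ at $\theta_1=B$ is at least $1-CB^{-2}$. Since $1-\epsilon\geq1/4$, the risk of $\psi$ at zero satisfies
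$$
\E\int\psi^2\phi\,dx\leq CB^{-2}.
$$
Let $q=2\sqrt{\log B}$. Then $\int_0^q\phi^{-1}dx\leq CB^2$, so the Cauchy-Schwarz inequality gives
$$
\E\log\frac{f_{\bar H}(q)}{f_{\bar H}(0)}=-\frac{q^2}2+\E\int_0^q\psi\,dx\leq-2\log B+C .
$$
Let $Z$ be an independent standard normal variable. The density $f_{\bar H}$ decreases in $|x|$ and satisfies $f_{\bar H}(x)/f_{\bar H}(0)\geq e^{-x^2/2}$. Also $\P(|B+Z|<q)\leq C/\log B$. Hence
$$
\frac d{d\epsilon}\Psi(F_\epsilon)=\E\log\frac{f_{\bar H}(B+Z)}{f_{\bar H}(Z)}
\leq\P(|B+Z|\geq q)\,\E\log\frac{f_{\bar H}(q)}{f_{\bar H}(0)}+\frac12\leq-2\log B+C,
$$
and so
\begin{equation}\label{eq:path2}
\Psi(F_{3/4})-\Psi(\Nor(0,1))\leq-\tfrac32\log B+C .
\end{equation}

\emph{Comparison.} If $Y\sim F_{3/4}$, then $16B|Z|$ is stochastically larger than $|Y|$. Indeed, for $0\leq x\leq2B$,
$$
\P(16B|Z|\leq x)\leq\frac x{20B}\leq\frac{\min(x,1)}{10}\leq\frac14\P(|Z|\leq x)\leq\P(|Y|\leq x),
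$$
and for $x>2B$ we have $\P(|Y|>x)\leq\P(|Z|>x/2)\leq\P(16B|Z|>x)$. Since $m$ decreases in each $|y_i|$, it follows that $\Psi(\Nor(0,256B^2))\leq\Psi(F_{3/4})$. Equations \eqref{eq:path1} and \eqref{eq:path2} now give $\frac12\log B\leq C$, which is false for large $B$. Thus \eqref{eq:hyp} fails, and the theorem holds with $c=B^{-2}$. \qed

\end{document}
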